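\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\blockdiag}{blockdiag}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\Pro}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sfa}{\mathsf{a}}
\newcommand{\sfb}{\mathsf{b}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{The Critical Threshold for Distributed Parameter Estimation Under Event-triggered Communications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the triggering threshold governs the accuracy of the event-triggered distributed estimator of He, Liu, Wu and Johansson. Its innovation step, consensus step and threshold decay as $t^{-\tau_1}$, $t^{-\tau_2}$ and $t^{-\rho}$. First, we prove its strong consistency for $\rho>\tau_1-\tau_2$ with only finite noise variance and without the gap between the step exponents that was required before. Then, for a class of nondegenerate symmetric noises that includes the Gaussian ones, we show that this condition on $\rho$ is necessary and that the error exponent jumps at $\rho^*=\tau_1-\tau_2/2$. For $\tau_1-\tau_2<\rho<\rho^*$, the worst-case mean square error has exact order $t^{-2(\rho+\tau_2-\tau_1)}$, which is larger than $t^{-\tau_2}$. For $\rho^*<\rho<\tau_1$, it has order $t^{-\tau_1}$, with the constant of the centralized estimator. Finally, we bound the number of transmissions and illustrate the results on an example.
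\end{abstract}

\section{Introduction}
In a sensor network without a data center, an agent usually observes only part of an unknown parameter and must learn the rest from its neighbors. Messages are expensive, so it matters how rarely the agents can talk without losing accuracy.

Consensus+innovations estimators are a standard tool for this task. With communication at every instant, and a consensus step that decays more slowly than the innovation step, they attain the asymptotic covariance of a centralized estimator \cite{km,kmp}.

Several schemes reduce the communication. Level-triggered transmission to a fusion center is studied in \cite{fel}. On a graph, the randomized schedule of \cite{credo} keeps a mean square error of order $1/t$ with $t^{1/2+\varepsilon}$ transmissions. An event-triggered estimator with a single step $\alpha(t)$ is analyzed in \cite{hxwj}, for directed graphs and random measurement matrices. Its error is shown to be $o(\alpha(t)^c)$ for suitable $c<1/2$ when the threshold is $o(\alpha(t)^c)$, and its communication rate tends to zero. A tradeoff between convergence rate and data rate for binary messages is given in \cite{ke}.

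The closest work is that of He, Liu, Wu and Johansson \cite{hlwj}, who introduced the two-step estimator considered here. Put
\begin{equation*}
\gamma=\rho+\tau_2-\tau_1,\qquad \rho^*=\tau_1-\tau_2/2 .
\end{equation*}
They assume a noise moment of order $p>2$, $\tau_1>\tau_2+1/p$ and $\gamma>0$. They obtain strong consistency, and the bound $o(t^{-\tau_0})$ on the distance to the centralized estimator for
\begin{equation}\label{eq_old}
\tau_0<\min\{\gamma,\ \tau_1-\tau_2-1/p\}.
\end{equation}
The exponent $\gamma$ arises when the \emph{hold error}, the difference between an estimate and its last transmitted value, is bounded by the threshold.

This paper shows when that bound reflects the true behavior. There are three contributions. First, for general noise we remove the condition $\tau_1>\tau_2+1/p$, allow $p=2$, and improve the second term in (\ref{eq_old}). Second, and mainly, we pass the barrier $\gamma$. Under Assumption \ref{ass_reg}, the hold errors average out when $\rho^*<\rho<\tau_1$, and each agent is asymptotically equivalent to the centralized estimator. The bound $t^{-\gamma}$ gives this only for $\rho>\rho^*+(\tau_1-\tau_2)/2$. Third, under the same assumption, $\gamma$ is the exact exponent for $\tau_1-\tau_2<\rho<\rho^*$. The exponent of the mean square error therefore jumps from $\tau_2$ to $\tau_1$ at $\rho^*$. To our knowledge, neither the averaging nor the jump has been established before.

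Section II states the problem. Section III contains the results and their proofs. Section IV gives an example, and Section V concludes.

\subsection{Notations}
$\norm{\cdot}$ is the Euclidean or induced norm, and $\norm{\xi}_q=(\Expect\norm{\xi}^q)^{1/q}$ with $q\geq2$. The symbol $\otimes$ is the Kronecker product and $\mathbf 1_N$ is the all-ones vector. The letters $C$ and $c$, when not used as exponents, are positive constants that may change from line to line. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. We often use the following form of Burkholder's inequality \cite{hh} for martingale differences $\xi_j$:
\begin{equation}\label{eq_burk}
\Big\lVert\sum\nolimits_j\xi_j\Big\rVert_q\leq C_q\Big(\sum\nolimits_j\norm{\xi_j}_q^2\Big)^{1/2}.
\end{equation}

\section{Preliminaries and Problem Formulation}
\subsection{Graph Preliminaries}
The agents $\mathcal V=\{1,\dots,N\}$, $N\geq2$, are the nodes of a simple undirected graph with adjacency matrix $\mathcal A$ and Laplacian $\mathcal L$. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. The second smallest eigenvalue $\lambda_2$ of $\mathcal L$ is positive exactly when the graph is connected.

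\subsection{Problem Setup}
Agent $i$ observes $\theta\in\mathbb R^n$ through
\begin{equation*}
y_i(t)=H_i\theta+v_i(t),\qquad t=0,1,\dots
\end{equation*}
The stacked noises $V(t)=[v_1^T(t),\dots,v_N^T(t)]^T$ are i.i.d.\ with mean zero. They may be correlated across agents. The initial estimates $x_i(0)$ are deterministic, and $x_{avg}(t)$ is the average of the estimates $x_i(t)$. The benchmark is the centralized estimator
\begin{equation*}
u(t+1)=u(t)+\frac{\alpha(t)}N\sum_{i}H_i^T(y_i(t)-H_iu(t)),\qquad u(0)=x_{avg}(0).
\end{equation*}

We ask three questions. 1) Which thresholds give strong consistency? 2) Which thresholds preserve the accuracy of $u(t)$, and what is the error otherwise? 3) How many transmissions are then made?

\section{Main results}
\subsection{Event-triggered communication scheme}
We use the scheme of \cite{hlwj} unchanged. Every agent transmits at time $0$. Let $\hat x_i(t)$ be the last value sent by agent $i$ at or before time $t$, and put
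\begin{equation*}
e_i^-(t)=x_i(t)-\hat x_i(t-1),\qquad e_i(t)=x_i(t)-\hat x_i(t).
\end{equation*}
Agent $i$ triggers, that is, sends $x_i(t)$, when $\norm{e_i^-(t)}>(t+1)^{-\rho_i}$. The estimates follow
\begin{equation}\label{eq_est}
x_i(t+1)=x_i(t)+\beta(t)\sum_{j\in\mathcal N_i}(\hat x_j(t)-x_i(t))+\alpha(t)H_i^T(y_i(t)-H_ix_i(t)).
\end{equation}
Let $\rho=\min_i\rho_i>0$ and $\delta(t)=(t+1)^{-\rho}$. Then $\norm{e_i(t)}\leq\delta(t)$.

\subsection{Performance Analysis}
Put $G_i=H_i^TH_i$, $w_i=H_i^Tv_i$, $D_H=\blockdiag\{G_i\}$, $\bL=\mathcal L\otimes I_n$ and $\bA=\mathcal A\otimes I_n$. Let $X$, $e$ and $W$ stack the errors $x_i-\theta$, the hold errors $e_i$ and the noises $w_i$. Then (\ref{eq_est}) reads
\begin{equation}\label{eq_X}
X(t+1)=X(t)-\beta(t)\big(\bL X(t)+\bA e(t)\big)+\alpha(t)\big(W(t)-D_HX(t)\big).
\end{equation}
The first four assumptions below hold throughout. The fifth is used only where stated.

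\begin{assumption}\label{ass_graph}
The graph is connected.
\end{assumption}
\begin{assumption}
$G=\sum_iG_i$ is invertible.
\end{assumption}
\begin{assumption}
$\Expect\norm{V(t)}^p<\infty$ for some $p\geq2$.
\end{assumption}
\begin{assumption}\label{ass_steps}
$\alpha(t)=a(t+1)^{-\tau_1}$ and $\beta(t)=b(t+1)^{-\tau_2}$, with $a,b>0$, $0<\tau_2<\tau_1\leq1$ and $\tau_1>1/2$. We set $\lambda_G=a\lambda_{\min}(G)/N$ if $\tau_1=1$, and $\lambda_G=\infty$ otherwise.
\end{assumption}
\begin{assumption}\label{ass_reg}
All $\rho_i$ equal $\rho$, all $H_i$ are nonzero, and $\lambda_G>1/2$. Moreover $V(t)=V'(t)+V''(t)$ for two independent i.i.d.\ sequences, where $V'(t)$ is centered Gaussian with nonsingular covariance and $V''(t)$ is bounded and symmetric, possibly zero.
\end{assumption}

\begin{remark}
Assumptions \ref{ass_graph}--\ref{ass_steps} are weaker than those of \cite{hlwj}. Assumption \ref{ass_reg} allows correlated agents and does not require local observability. The inequality $\lambda_G>1/2$ is the usual gain condition for $u(t)$.
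\end{remark}

As in \cite{km}, we separate the disagreement from the distance to $u$. Let $\Pi$ be the orthogonal projection onto the range of $\bL$. Put $Z=\Pi X$, with blocks $Z_i=x_i-x_{avg}$, and $z=x_{avg}-u$. Then
\begin{align}
Z(t+1)&=(I-\beta(t)\bL)Z(t)+\alpha(t)\Pi\big(W(t)-D_HX(t)\big)-\beta(t)\Pi\bA e(t),\label{eq_Z}\\
z(t+1)&=\Big(I-\frac{\alpha(t)}NG\Big)z(t)-\frac{\alpha(t)}N\sum_iG_iZ_i(t)-\frac{\beta(t)}N\sum_id_ie_i(t).\label{eq_z}
\end{align}
The first lemma is a form of Chung's lemma \cite{chung}.

\begin{lemma}\label{lem_chung}
Let $r(t)=r_0(t+1)^{-\tau}$ with $r_0>0$ and $0<\tau\leq1$. Let $c$ be real, with $c<r_0$ if $\tau=1$. If a nonnegative sequence satisfies $f(t+1)\leq(1-r(t))f(t)+O(r(t)t^{-c})$ for large $t$, then $f(t)=O(t^{-c})$.
\end{lemma}
\begin{proof}
A large multiple of $t^{-c}$ satisfies the reverse inequality for large $t$. The claim follows by induction.
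\end{proof}

\begin{lemma}\label{lem_noise}
Let $r(t)$ be as above with $\tau\leq\tau_1$, let $B$ be symmetric positive definite, and let $B'$ be a fixed matrix. Consider
\begin{equation*}
\xi(t+1)=(I-r(t)B)\xi(t)+\alpha(t)B'W(t)
\end{equation*}
with deterministic $\xi(0)$. Let $c>0$, with $c<r_0\lambda_{\min}(B)$ if $\tau=1$.
\begin{enumerate}
\item If $c\leq\tau_1-\tau/2$ and $q\leq p$, then $\norm{\xi(t)}_q=O(t^{-c})$.
\item If $c<\min\{\tau_1-\tau/2,\tau_1-1/p\}$, then $\xi(t)=O(t^{-c})$ almost surely.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Phi$ be the transition matrix. It satisfies $\norm{\Phi(t,s+1)}\leq C((s+1)/t)^c$. Lemma \ref{lem_chung} gives $\sum_{s<t}\norm{\Phi(t,s+1)}^2\alpha(s)^2=O(t^{-2c})$. Together with (\ref{eq_burk}), this proves 1).

For 2), choose $c'>c$ that satisfies the same conditions. Replace $W(s)$ by zero when $\norm{W(s)}>(s+1)^{1/p}$. By the Borel--Cantelli lemma, only finitely many terms change. The truncated noise has mean $O(s^{-(p-1)/p})=O(s^{-1/2})$. Since $\tau_1-\tau+1/2\geq\tau_1-\tau/2$, Lemma \ref{lem_chung} shows that the means contribute $O(t^{-c'})$. The centered part of $\xi(t)$ is a sum of independent terms of size $O(t^{-c'})$ with total variance $O(t^{-2c'})$. By Bernstein's inequality, its norm exceeds $t^{-c}$ with probability at most $C\exp(-t^{c'-c}/C)$, which is summable.
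\end{proof}

The lemma applies to $u-\theta$ with $\tau=\tau_1$. On the range of $\Pi$, it applies with $\tau=\tau_2$ to
\begin{equation*}
\Xi(t+1)=(I-\beta(t)\bL)\Xi(t)+\alpha(t)\Pi W(t),\qquad\Xi(0)=0 .
\end{equation*}

\begin{lemma}\label{lem_boot}
Let $|\cdot|$ be either $\norm{\cdot}_q$ with $q\leq p$, or the norm along a path with $\sum_{s\leq t}\norm{W(s)}=O(t)$. Suppose $|\Xi(t)|=O(t^{-\nu})$ and $|u(t)-\theta|=O(t^{-c_0})$, where $\nu>0$ and $0<c_0<\lambda_G$. Put
\begin{equation*}
c_1=\min\{c_0,\nu,\gamma\},\qquad c_2=\min\{\nu,\rho,c_1+\tau_1-\tau_2\}.
\end{equation*}
Then $|X(t)|=O(t^{-c_1})$ and $|Z(t)|=O(t^{-c_2})$. Also $|z(t)|=O(t^{-c})$ whenever $c\leq\min\{c_2,\gamma\}$ and $c<\lambda_G$. The same bounds hold, uniformly, if any input of norm at most $C\beta(t)\delta(t)$ is added to (\ref{eq_X}).
\end{lemma}
\begin{proof}
For large $t$ we have $\norm{I-\beta(t)\bL-\alpha(t)D_H}\leq1$, so $|X(t)|=O(t)$. Suppose $|X(t)|=O(t^{-c})$ with $c\leq c_1$. By (\ref{eq_Z}), Lemma \ref{lem_chung} applies to $|Z-\Xi|$ and gives
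$|Z(t)|=O(t^{-\min\{\nu,\rho,c+\tau_1-\tau_2\}})$.
Apply it next to (\ref{eq_z}), whose last term is $O(\alpha(t)t^{-\gamma})$. Since $X=Z+\mathbf 1_N\otimes(z+u-\theta)$, we may replace $c$ by $\min\{c_1,c+\tau_1-\tau_2\}$. After finitely many repetitions $c=c_1$, and one more gives the bounds on $Z$ and $z$. Only the size of $\beta(t)\bA e(t)$ was used, which proves the last statement.
\end{proof}

\begin{theorem}[Strong Consistency]\label{thm_general}
If $\rho>\tau_1-\tau_2$, then $x_i(t)\to\theta$ almost surely for every $i$. Moreover, $t^{\tau_0}\norm{x_i(t)-u(t)}\to0$ almost surely whenever
\begin{equation*}
\tau_0<\min\{\gamma,\ \rho^*,\ \tau_1-1/p,\ \lambda_G\}.
\end{equation*}
\end{theorem}
\begin{proof}
By Lemma \ref{lem_noise}, we can apply Lemma \ref{lem_boot} almost surely with $\nu$ arbitrarily close to $\min\{\rho^*,\tau_1-1/p\}$ and $c_0$ arbitrarily close to $\min\{\tau_1/2,\tau_1-1/p,\lambda_G\}$. Then $c_1>0$, which gives consistency. Since $\tau_1/2+\tau_1-\tau_2>\rho^*$ and $\rho>\gamma$, we can also arrange $c_2>\tau_0$. Finally, $x_i-u=Z_i+z$.
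\end{proof}

Under Assumption \ref{ass_reg} all moments are finite. Taking $\nu=\rho^*$ and $c_0=\tau_1/2$ gives, for every $q$,
\begin{equation}\label{eq_mom}
\norm{X(t)}_q=O(t^{-\min\{\gamma,\tau_1/2\}}),\qquad\norm{Z(t)}_q=O(t^{-\min\{\rho,\rho^*\}}),
\end{equation}
uniformly over bounded initial errors. The noise alone creates a disagreement of size $t^{-\rho^*}$. We now compare the threshold with this level.

\subsection{Thresholds below the noise level}
In this subsection, Assumption \ref{ass_reg} holds and $\rho^*<\rho<\tau_1$. The aim is to show that the hold error has a very small mean given the distant past.

Fix a large time $T$. In Lemmas \ref{lem_regular}--\ref{lem_forget}, the symbols $\alpha,\beta,\delta$ without argument denote the values at $T$. Define
\begin{gather*}
\sigma=\alpha/\sqrt\beta,\qquad \epsilon=\delta/\sigma\asymp T^{-(\rho-\rho^*)},\qquad n_0=\lceil\delta^2/\alpha^2\rceil\asymp T^{2(\tau_1-\rho)},\\
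\ell=T^\eta,\qquad K=\ell^{17Nn+3},\qquad M=\lceil K/\beta\rceil .
\end{gather*}
Here $\eta>0$ is so small that $K^{10}\epsilon$, $K/n_0$ and $K/(\beta T)$ tend to zero. Then $\beta n_0\sim\epsilon^2$, and on $[T-M,T]$ the steps and the threshold equal $1+o(1)$ times their values at $T$. A quantity is \emph{negligible} if it is smaller than every power of $1/T$ for large $T$. All estimates are uniform in the starting time and state.

Let $S_i\neq\{0\}$ be the range of $H_i^T$, let $P_i$ be the orthogonal projection onto it, and let $Q_i=I-P_i$. Write $P$, $Q$ for the block diagonal versions and $S=\prod_iS_i$. Then $W=W'+W''$ lies in $S$, where $W'$ is a nondegenerate Gaussian vector on $S$ and $W''$ is bounded and symmetric. Let $\cF_t$ be generated by both noise components before time $t$. It is trivial for $t\leq0$.

\begin{definition}[Free System]
The free system is (\ref{eq_X}) without the term $D_HX$. With $g(t)=-\beta(t)(\bL X(t)+\bA e(t))$, it is
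\begin{equation*}
X(t+1)-X(t)=e^-(t+1)-e(t)=g(t)+\alpha(t)W(t),
\end{equation*}
where $e_i(t+1)=0$ if $\norm{e_i^-(t+1)}>\delta(t+1)$ and $e_i(t+1)=e_i^-(t+1)$ otherwise. It is started at a time $s\in[T-M,T]$ from a state in
\begin{equation*}
\Omega_s=\{(X,e):\ \norm{\Pi X}\leq\ell\sigma,\ \norm{e_i}\leq\delta(s)\text{ for all }i\}.
\end{equation*}
We fix a coordinate of $e(T)$ and denote its expectation by $F_s(X,e)$.
\end{definition}

The function $F_s$ depends on $X$ only through $\Pi X$. By the symmetry of the noise, $F_s(0,0)=0$.

A \emph{cycle} of agent $i$ is a maximal interval of instants in which it does not trigger, except possibly at the first one. Put $\Gamma_i(t)=\delta(t)-\norm{e_i(t)}$. For an integer $1\leq j\leq n_0/8$, call $t$ \emph{$j$-critical} for agent $i$ if $\norm{Q_ie_i(t)}\leq\delta/4$ and $\Gamma_i(t)\leq\alpha\sqrt j$. Call every instant $n_0$-critical. A path is \emph{regular} on an interval starting at $s$ if the following hold there.
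\begin{itemize}
\item[(R1)] $\norm{\Pi X(t)}\leq(\exp(-\lambda_2\beta(t-s))+1/4)\ell\sigma$.
\item[(R2)] $\norm{\sum_{t=t_1}^{t_2-1}\alpha(t)W(t)}\leq\ell\alpha\sqrt{t_2-t_1}$ for all $t_1<t_2$.
\item[(R3)] For each $j$, no cycle contains more than $\ell j$ instants that are $j$-critical.
\end{itemize}
On a regular path, every cycle has at most $\ell n_0$ instants, and
\begin{gather}
\norm{g(t)}\leq C\ell\alpha\sqrt\beta,\qquad\sum_{t\text{ in a cycle}}\norm{g(t)}\leq C\ell^2\epsilon\delta,\label{eq_drift}\\
\norm{X(t_2)-X(t_1)}+|\delta(t_2)-\delta(t_1)|\leq2\ell\alpha\sqrt{t_2-t_1}\quad\text{for }0\leq t_2-t_1\leq n_0.\label{eq_holder}
\end{gather}
The first bound uses only (R1). The last uses $|\delta(t+1)-\delta(t)|\leq C\delta/T\leq\alpha\sqrt\beta$ and $\beta n_0\to0$.

\begin{lemma}\label{lem_regular}
The free system is regular on $[s,T]$ except with negligible probability.
\end{lemma}
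\begin{proof}
In the linear recursion for $\Pi X$, the hold errors contribute $O(\delta)=o(\sigma)$. By (\ref{eq_burk}), the noise contributes $O(\sigma)$ in every $L^q$. Markov's inequality and a union bound give (R1), and they give (R2) in the same way.

For (R3), let $t$ be $j$-critical for agent $i$. If $j=n_0$, take any unit vector $v\in S_i$. Otherwise $\norm{e_i(t)}\geq\delta/2$, and we take $v=e_i(t)/\norm{e_i(t)}$. In both cases $\norm{P_iv}\geq1/2$. Call the trial at $t$ successful if
\begin{equation*}
v^T\sum_{t'=t}^{t+j-1}\alpha(t')w_i(t')\geq3\alpha\sqrt j .
\end{equation*}
Given $\cF_t$, this has probability at least a constant $c>0$, because the Gaussian part is nondegenerate and the other part is symmetric. Under (R1), the drift over these $j$ steps is $o(\alpha\sqrt j)$. A success therefore forces a trigger in $(t,t+j]$.

Fix $t_0$. Let $t_1$ be the first $j$-critical instant at or after $t_0$, and let $t_{m+1}$ be the first one at or after $t_m+j$. These are stopping times. If (R1) holds and a cycle starting at $t_0$ violates (R3), then the first $\lfloor\ell\rfloor$ trials fail. This has probability at most $(1-c)^{\lfloor\ell\rfloor}$. A union bound over $i$, $j$ and $t_0$ completes the proof.
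\end{proof}

The trajectories depend discontinuously on the initial state. The next lemma shows that $F_s$ is nevertheless almost analytic. Moving a perturbation of the initial state into the noise is a classical idea \cite{bismut}. Here it must be done so that no triggering instant changes, although the noise acts only within $S$.

\begin{lemma}\label{lem_smooth}
Let $\norm{\Pi X}\leq\ell\sigma/2$, $\norm{h}\leq\ell\delta$ and $\norm{e},\norm{k}\leq\ell^{-3}\delta$. There is a function $\tilde F$, holomorphic and bounded by $C$ in the disc $|\zeta|<1$, such that $F_s(X+\zeta h,e+\zeta k)-\tilde F(\zeta)$ is negligible uniformly for real $|\zeta|<1$.
\end{lemma}
\begin{proof}
Run the free system from $(X,e)$, and call this the reference path. Let $\varsigma$ be the first $t$ such that it is not regular on $[s,t]$, with $\varsigma=\infty$ if there is none. This is a stopping time. Steps 1--3 are deterministic and concern times before $\varsigma$. Triggers and cycles are those of the reference path.

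Put $n_1=\lceil n_0/\ell^3\rceil$. By (\ref{eq_holder}), $\norm{e_i^-}=o(\delta)$ during the first $n_1$ steps of each cycle. Hence completed cycles are longer than $n_1$, and each agent has at most $CK\ell^3/\epsilon^2$ cycles.

\emph{Step 1: a smoothed hold error.} Put $\mu_i(t)=\min\{1,\ell^4\alpha^2/\Gamma_i(t)^2\}$, $f_i(s)=0$ and
\begin{equation*}
f_i^-(t+1)=f_i(t)+\mu_i(t)\big(P_ie_i^-(t+1)-f_i(t)\big).
\end{equation*}
Let $f_i(t+1)$ be $0$ if agent $i$ triggers at $t+1$, and $f_i^-(t+1)$ otherwise. Then $\norm{f_i},\norm{f_i^-}\leq2\delta$. We claim that
\begin{equation}\label{eq_tol}
\norm{f_i^-(t+1)-P_ie_i^-(t+1)}\leq\big|\delta(t+1)-\norm{e_i^-(t+1)}\big| .
\end{equation}
This is trivial if $\mu_i(t)=1$. Otherwise $\Gamma:=\Gamma_i(t)>\ell^2\alpha$. Put $j=\lceil\Gamma^2/(\ell^3\alpha^2)\rceil$. By (\ref{eq_holder}), $X$ and $\delta(\cdot)$ vary by $o(\Gamma)$ on $[t-j,t+1]$. So the right side of (\ref{eq_tol}) is at least $\Gamma/2$. Also $\Gamma_i\leq2\Gamma$ and $\mu_i\geq\ell/(4j)$ on the part of the current cycle that lies in $[t-j,t]$.

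The vector $f_i^-(t+1)$ is a convex combination of $P_ie_i^-(t+1)$, of earlier values of $P_ie_i$ in the cycle, and of the initial value $0$. The values from $[t-j,t]$ are within $o(\Gamma)$ of $P_ie_i^-(t+1)$. If the cycle began before $t-j$, the other values have total weight at most $\exp(-\ell/4)$ and contribute $o(\alpha)$. If not, then $\Gamma\geq\delta/4$, and $0$ is within $\ell^{-3}\delta=o(\Gamma)$ of the first value of $P_ie_i$ in the cycle. The left side of (\ref{eq_tol}) is thus $o(\Gamma)$, which proves the claim.

It follows that $\norm{f_i(t)-P_ie_i(t)}\leq\Gamma_i(t)$ at all times. By (\ref{eq_drift}), $\norm{Q_ie_i}\leq\delta/4$ at all times. Sort the instants of a cycle by the dyadic size of $\Gamma_i^2/\alpha^2$. By (R3), each of the $O(\log T)$ classes contributes $O(\ell^5)$ to $\sum\mu_i$. Hence
\begin{equation}\label{eq_mu}
\sum_{t\text{ in a cycle}}\mu_i(t)\leq\ell^6 .
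\end{equation}

\emph{Step 2: the perturbed path.} For real $\sfa$ and complex $\sfb$ of norm at most $1/4$, let
\begin{equation*}
\Lambda(\sfa,\sfb)=\left(\frac{1-(\sfa+\sfb)^T(\sfa+\sfb)}{1-\sfa^T\sfa}\right)^{1/2}-1 .
\end{equation*}
This function is holomorphic in $\sfb$ and satisfies
\begin{equation}\label{eq_Lambda}
|\Lambda|\leq C(\norm{\sfa}+\norm{\sfb})\norm{\sfb},\qquad\norm{\partial_{\sfa}\Lambda}\leq C\norm{\sfb},\qquad\norm{\partial_{\sfb}\Lambda}\leq C.
\end{equation}
Put $\chi(t)=\max\{0,1-(t-s)/n_1\}$. For complex $|\zeta|<1$, start from $h(s)=\zeta h$ and $k(s)=\zeta k$, and define
\begin{align*}
g'(t)&=-\beta(t)\big(\bL h(t)+\bA k(t)\big),\\
Q_ik_i^-(t+1)&=Q_i\big(k_i(t)+g_i'(t)\big),\\
P_ik_i^-(t+1)&=\kappa_i(t+1)f_i^-(t+1)+\chi(t+1)P_ik_i(s),\\
h_i(t+1)&=h_i(t)+k_i^-(t+1)-k_i(t).
\end{align*}
Here $\kappa_i(s)=0$ and, for $t>s$,
\begin{equation*}
\kappa_i(t)=\Lambda(\sfa_i(t),\sfb_i(t)),\qquad\sfa_i(t)=\frac{Q_ie_i^-(t)}{\delta(t)},\qquad\sfb_i(t)=\frac{Q_ik_i^-(t)}{\delta(t)}.
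\end{equation*}
Let $k_i(t+1)$ be $0$ if agent $i$ triggers at $t+1$, and $k_i^-(t+1)$ otherwise. Since $Q_iw_i=0$, the number $\kappa_i(t+1)$ is $\cF_t$-measurable.

We show by induction that $\norm{h(t)}\leq\ell^2K\delta$ and $\norm{k(t)}\leq\delta$. Suppose this holds up to time $t$. Then $\norm{g'}\leq C\ell^2K\beta\delta$, and its sum over a cycle is at most $K^2\epsilon^2\delta$. With (\ref{eq_drift}) and (\ref{eq_Lambda}), this gives the following bounds at time $t+1$:
\begin{equation}\label{eq_kappa}
\begin{array}{lll}
\norm{\sfa_i},\norm{\sfb_i}\leq2\ell^{-3},&|\kappa_i|\leq C\ell^{-6},&\text{if $t$ is in the first cycle of $i$},\\[2pt]
\norm{\sfa_i}\leq C\ell^2\epsilon,\ \norm{\sfb_i}\leq K^2\epsilon^2,\quad&|\kappa_i|\leq K^3\epsilon^3,\quad&\text{otherwise}.
\end{array}
\end{equation}
Thus $\kappa_i(t+1)$ is well defined and $\norm{k^-(t+1)}=o(\delta)$. By telescoping, $h_i(t+1)-h_i(s)$ equals $k_i(t+1)-k_i(s)$ plus the sum of $k_i^-$ over the triggers of agent $i$ so far. Therefore
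\begin{equation*}
\norm{Ph(t+1)}\leq\ell\delta+o(\delta)+CK\ell^3\epsilon^{-2}\cdot K^3\epsilon^3\delta\leq2\ell\delta .
\end{equation*}
The other component satisfies
\begin{equation*}
Qh(t+1)=(I-\beta(t)Q\bL Q)Qh(t)-\beta(t)Q\big(\bL Ph(t)+\bA k(t)\big).
\end{equation*}
The first matrix has norm at most $1$ and $\beta M\leq2K$, so $\norm{Qh(t+1)}\leq CK\ell\delta$. This closes the induction. All the quantities just defined are holomorphic in $\zeta$.

For real $\zeta$, the vector $e_i^-(t)+k_i^-(t)$ exceeds the threshold exactly when $e_i^-(t)$ does. Indeed, for $t\leq s+n_1$ both are $o(\delta)$. For later $t$, put $r=\delta(t)(1-\norm{\sfa_i}^2)^{1/2}$. The reference and perturbed conditions are
\begin{equation*}
\norm{P_ie_i^-}>r\qquad\text{and}\qquad\norm{P_ie_i^-+\kappa_if_i^-}>(1+\kappa_i)r .
\end{equation*}
Since $x\mapsto(x^2+\norm{Q_ie_i^-}^2)^{1/2}$ is $1$-Lipschitz, (\ref{eq_tol}) gives
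\begin{equation*}
\Big|\norm{P_ie_i^-+\kappa_if_i^-}-(1+\kappa_i)\norm{P_ie_i^-}\Big|\leq|\kappa_i|\,\norm{f_i^--P_ie_i^-}\leq|\kappa_i|\,\big|\norm{P_ie_i^-}-r\big| .
\end{equation*}
As $|\kappa_i|<1+\kappa_i$, the two conditions are equivalent.

\emph{Step 3: the noise that drives the perturbed path.} Define $\cF_t$-measurable coefficients by $A_i(t)=\kappa_i(t+1)\mu_i(t)$ and
\begin{align}
\alpha(t)B_i(t)={}&A_i(t)\big(P_ie_i(t)-f_i(t)+P_ig_i(t)\big)+\big(\kappa_i(t+1)-\kappa_i(t)\big)f_i(t)\nonumber\\
&+\big(\chi(t+1)-\chi(t)\big)P_ik_i(s)-P_ig_i'(t).\label{eq_B}
\end{align}
Set both to zero for $t\geq\varsigma$, and put $w_i^\zeta=(1+A_i)w_i+B_i$. The definitions give $h(t+1)-h(t)=g'(t)+\alpha(t)(W^\zeta(t)-W(t))$. So for real $\zeta$, on the event $\{\varsigma>T\}$, the path $(X(t)+h(t),e(t)+k(t))$ is the free system started from $(X+\zeta h,e+\zeta k)$ and driven by $W^\zeta$.

We claim that, uniformly over all paths and all $|\zeta|<1$,
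\begin{equation}\label{eq_cost}
\sum_{t=s}^{T-1}\sum_i\big(|A_i(t)|^2+\norm{B_i(t)}^2\big)=o(1).
\end{equation}
Since $\mu_i\Gamma_i^2\leq\ell^4\alpha^2$, the coefficient $A_i$ and the first term of (\ref{eq_B}) contribute at most $C\ell^4|\kappa_i(t+1)|^2\mu_i(t)$ per step. By (\ref{eq_mu}) and (\ref{eq_kappa}), their total is at most
$C\ell^{10}(\ell^{-12}+K\ell^3\epsilon^{-2}K^6\epsilon^6)=o(1)$.

The second term of (\ref{eq_B}) vanishes at the first instant of a cycle. At other instants, $\sfa_i$ changes by at most $C\ell\alpha\sqrt\beta/\delta$ and $\sfb_i$ by at most $C\ell^2K\beta$. By (\ref{eq_Lambda}) and $\beta\delta/\alpha=\epsilon\sqrt\beta$, the second and fourth terms, divided by $\alpha(t)$, have norm at most
$C\sqrt\beta(\ell\bar\sfb+\ell^2K\epsilon)$,
where $\bar\sfb$ is the bound on $\norm{\sfb_i}$ in (\ref{eq_kappa}). The squares sum to $O(\ell^3\epsilon^2)$ over the first cycle and to $O(\ell^2K^5\epsilon^4+\ell^4K^3\epsilon^2)$ over the others. The third term contributes $O(\ell^{-6}n_0/n_1)=O(\ell^{-3})$. This proves (\ref{eq_cost}).

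\emph{Step 4: change of variables.} We obtain $W^\zeta$ by keeping $W''$ and replacing $w_i'$ by $\tilde w_i=(1+A_i)w_i'+B_i+A_iw_i''$. Let $\varphi$ be the density of $W'$ on $S$, extended to an entire function, and put
\begin{equation*}
J_t=\frac{\varphi(\tilde W(t))}{\varphi(W'(t))}\prod_i(1+A_i(t))^{\dim S_i},\qquad J^\zeta=\prod_{t=s}^{T-1}J_t .
\end{equation*}
Let $\zeta$ be real. Given $\cF_t$ and $W''(t)$, the map $W'(t)\mapsto\tilde W(t)$ is an affine bijection of $S$. Integrating backward in time gives $\Expect\{J^\zeta\Psi(W^\zeta)\}=\Expect\Psi(W)$ for every bounded measurable function $\Psi$ of the noise sequence.

Under the same conditioning, the mean of $J_t$ is $1$ for real coefficients, and hence for small complex ones by analyticity. The conditional mean of $|J_t|^2$ is thus a smooth function of the coefficients $(A_i,B_i+A_iw_i'')$ with minimum $1$ at the origin. Since $W''$ is bounded, it is at most $1+C\sum_i(|A_i|^2+\norm{B_i}^2)$. Dividing $|J^\zeta|^2$ by the product of these bounds gives the final value of a supermartingale that starts at $1$. By (\ref{eq_cost}), $\Expect|J^\zeta|^2\leq2$ for all $|\zeta|<1$.

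Let $\tilde F(\zeta)$ be the chosen coordinate of $\Expect\{\mathbf 1_{\{\varsigma>T\}}J^\zeta(e(T)+k(T))\}$. The integrand is holomorphic and uniformly bounded in $L^2$, so $\tilde F$ is holomorphic and bounded. For real $\zeta$, the Cauchy--Schwarz inequality shows that it differs from $F_s(X+\zeta h,e+\zeta k)$ by at most $(2\Pro(\varsigma\leq T))^{1/2}$. This is negligible by Lemma \ref{lem_regular}.
\end{proof}

We combine this smoothness with a coupling argument of Doeblin type \cite{lindvall}. The two copies only have to come close. They need not meet.

\begin{lemma}\label{lem_forget}
$F_{T-M}$ is negligible on $\Omega_{T-M}$.
\end{lemma}
\begin{proof}
We begin with a steering estimate. Put $U(j)=\sum_{t'=t}^{t+j-1}\alpha(t')W(t')$. Let $\vartheta_j$ be the fraction of $\sum_{t'=t}^{t+n_0-1}\alpha(t')^2$ contributed by the first $j$ terms. For $y\in S$ with $\max_i\norm{y_i}\leq2\delta$, the event
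\begin{equation}\label{eq_tube}
\norm{U(n_0)-y}\leq\ell^{-4}\delta,\qquad\max_{j\leq n_0}\norm{U(j)-\vartheta_jy}\leq\delta/50
\end{equation}
has probability at least $c\ell^{-4Nn}$. To see this, split $U=U'+U''$ as for $W$. By Donsker's theorem, $\max_j\norm{U''(j)}\leq\delta/200$ with probability bounded below. The same holds for the Brownian bridge $U'(j)-\vartheta_jU'(n_0)$. Both are independent of $U'(n_0)/\delta$, whose density is bounded below on bounded subsets of $S$.

Let $O_s$ be the oscillation of $F_s$ on $\Omega_s$, and let $s'=s+\lceil\ell/\beta\rceil+2n_0\leq T$. Start two copies of the free system in $\Omega_s$. Both are regular except with negligible probability.

For the first $\lceil\ell/\beta\rceil$ steps, give them the same noise. It cancels in the difference of their disagreements, which is then at most $2\ell\sigma\exp(-\lambda_2\ell)+C\delta=O(\delta)$. On regular paths every agent has triggered by this time. From then on, $\norm{Qe}\leq C\ell^2\epsilon\delta$ and $\norm{\Pi X}\leq\ell\sigma/2$ in both copies.

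For the next two blocks of $n_0$ steps, give them independent noises. In each copy, require (\ref{eq_tube}) with $y=-Pe(t)/2$ in the first block and $y=-Pe(t)$ in the second, where $t$ is the start of the block. In the first block, $e_i$ stays within $\delta/40$ of $(1-\vartheta_j/2)P_ie_i(t)$ until it triggers. After a trigger at step $j_0$, it stays within $\delta/20$ of $-(\vartheta_j-\vartheta_{j_0})P_ie_i(t)/2$ and does not trigger again. Either way, it ends with norm at most $0.6\delta$. In the second block there is no trigger, and it ends with $\norm e\leq2\ell^{-4}\delta$. During both blocks, $X$ moves by $O(\delta)$.

Hence, with probability at least $\pi=\ell^{-17Nn}$, the states $(X,e)$ and $(X',e')$ at time $s'$ are such that Lemma \ref{lem_smooth} applies with
\begin{equation*}
h=\sqrt\ell\,\Pi(X'-X),\qquad k=\sqrt\ell\,(e'-e).
\end{equation*}
On $[-1/2,1/2]$, the Taylor polynomial of $\tilde F$ of degree $m=\lceil\log^2T\rceil$ has negligible error, by Cauchy's estimates. Its oscillation there is at most $O_{s'}$ plus a negligible term, since $(X+\zeta h,e+\zeta k)\in\Omega_{s'}$. By Markov's inequality for polynomials, its derivative is at most $2m^2$ times this oscillation. The two states correspond to $\zeta=0$ and $\zeta=\ell^{-1/2}$. So their values of $F_{s'}$ differ by at most $O_{s'}/2$, up to a negligible term.

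In the remaining cases both states lie in $\Omega_{s'}$, except with negligible probability. The Markov property gives $O_s\leq(1-\pi/2)O_{s'}$, up to a negligible term. We can repeat this at least $K/(3\ell)=\ell^2/(3\pi)$ times within $[T-M,T]$. Thus $O_{T-M}$ is negligible, and $F_{T-M}(0,0)=0$ completes the proof.
\end{proof}

We now return to the estimator (\ref{eq_est}).

\begin{theorem}[Centralized Approximation]\label{thm_super}
Let Assumption \ref{ass_reg} hold and $\rho^*<\rho<\tau_1$. Put
\begin{equation*}
\tau^*=\min\{\rho^*,\ \tau_1/2+\rho-\rho^*,\ \lambda_G\}>\tau_1/2 .
\end{equation*}
For every $\tau_0<\tau^*$ and every $i$, $t^{\tau_0}\norm{x_i(t)-u(t)}\to0$ almost surely and in every $L^q$. The convergence in $L^q$ is uniform over bounded initial errors.
\end{theorem}
\begin{proof}
Fix $q$ and suppose that $\norm{X(t)}_q=O(t^{-c})$ with $0\leq c\leq\tau_1/2$. By (\ref{eq_mom}), this is true for $c=0$. Write $M(T)$ for $M$, and put $\bar e(T)=\Expect\{e(T)\,|\,\cF_s\}$ with $s=T-M(T)$.

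After time $s$, the estimator is the free system driven by $W(t)-D_HX(t)$. The shift $D_HX(t)$ lies in $S$. It is determined by $\cF_s$ and the earlier driving terms. Shifting $W'$ by $y\in S$ costs relative entropy at most $C\norm y^2$, and adding $W''$ cannot increase it. By the chain rule, the conditional law of the driving sequence has relative entropy at most $C\sum_{t=s}^{T-1}\Expect\{\norm{X(t)}^2|\cF_s\}$ with respect to the law of the noise.

By (\ref{eq_mom}), the state at time $s$ is in $\Omega_s$ except with negligible probability. Pinsker's inequality and Lemma \ref{lem_forget} therefore give
\begin{equation}\label{eq_ebar}
\norm{\bar e(T)}_q\leq C\delta(T)\sqrt{M(T)}\;T^{-c}.
\end{equation}
Moreover,
\begin{equation}\label{eq_gain}
\beta(t)\delta(t)\sqrt{M(t)}=O(\alpha(t)t^{-\nu_0}),\qquad\nu_0=\rho-\rho^*-(17Nn+3)\eta/2 .
\end{equation}

Split $e=\bar e+(e-\bar e)$ in the linear recursion (\ref{eq_z}), and let $c'<\min\{\rho^*,c+\nu_0,\lambda_G\}$. By (\ref{eq_mom}), (\ref{eq_ebar}), (\ref{eq_gain}) and Lemma \ref{lem_chung}, the terms $Z$ and $\bar e$ contribute $O(t^{-c'})$ to $\norm{z(t)}_q$.

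To treat $e-\bar e$, divide the times into blocks $[2^m,2^{m+1})$, and divide each block into residue classes modulo $M(2^{m+1})$. Within a class, the vectors $e(t')-\bar e(t')$ are martingale differences of size $O(\delta(t'))$. Let $\Phi$ be the transition matrix of (\ref{eq_z}). Apply (\ref{eq_burk}) to each class, and then the Cauchy--Schwarz inequality over classes and blocks. The contribution to $\norm{z(t)}_q$ is at most
\begin{equation*}
C\Big(\log t\sum_{t'<t}\norm{\Phi(t,t'+1)}^2M(t')\beta(t')^2\delta(t')^2\Big)^{1/2}.
\end{equation*}
By (\ref{eq_gain}) and Lemma \ref{lem_chung}, this is $O(t^{-c'})$, because $c'<\min\{\tau_1/2+\nu_0,\lambda_G\}$.

Thus $\norm{z(t)}_q=O(t^{-c'})$, and so $\norm{X(t)}_q=O(t^{-\min\{c',\tau_1/2\}})$. Since $\nu_0>0$, finitely many repetitions lead to $c=\tau_1/2$. One more, with $\eta$ small, gives $\norm{x_i(t)-u(t)}_q=O(t^{-c'})$ for every $c'<\tau^*$. The constants depend on the initial errors only through a bound on them. As $q$ is arbitrary, the Borel--Cantelli lemma gives the almost sure statement.
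\end{proof}

\subsection{Thresholds above the noise level}
When $\rho<\rho^*$, the noise is too weak to cause triggers on its own, and the network can stall. To prove this for every initial state, we need a lemma on asynchronous averaging.

Consider vectors $\psi_i,\hat\psi_i\in\mathbb R^n$, $i\in\mathcal V$. A \emph{move} first chooses $\vartheta\in[0,1]^N$ with $\vartheta_i\leq2N\vartheta_j$ for all $i,j$, and replaces every $\psi_i$ by
\begin{equation*}
(1-\vartheta_i)\psi_i+\frac{\vartheta_i}{d_i}\sum_{j\in\mathcal N_i}\hat\psi_j .
\end{equation*}
It then chooses one agent $i$, which broadcasts, meaning that $\hat\psi_i$ is replaced by $\psi_i$. The move is \emph{large} if $\hat\psi_i$ changes by at least $1$ in norm. The use of upper and lower limits below is standard for asynchronous iterations \cite{bt}.

\begin{lemma}\label{lem_stall}
Suppose the graph is not bipartite. For each $R$ there is $J$ such that no sequence of $J$ consecutive large moves starts from vectors of norm at most $R$.
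\end{lemma}
\begin{proof}
Otherwise, compactness gives an infinite sequence of large moves. In each coordinate, the maximum of the $2N$ values is nonincreasing and the minimum is nondecreasing. Passing to a limit of time shifts, we may assume that all these maxima and minima are constant.

Let $\mathcal U\neq\emptyset$ be the set of agents that broadcast infinitely often. For these agents $\psi_i$ has infinite variation, so $\sum\vartheta_i=\infty$. Fix a coordinate and let $o_i=\limsup\hat\psi_i-\liminf\hat\psi_i$. Then $o_i\leq d_i^{-1}\sum_{j\in\mathcal N_i}o_j$ on $\mathcal U$, and $o_i=0$ outside $\mathcal U$. If $\mathcal U\neq\mathcal V$, connectedness forces all $o_i$ to vanish in every coordinate, which is impossible for large moves. Hence $\mathcal U=\mathcal V$.

Choose a coordinate whose maximum $\overline m$ exceeds its minimum $\underline m$, and a move with $\vartheta\neq0$. Consider the values $\hat\psi$ before this move. Since the graph is not bipartite, some edge does not join a value $\overline m$ to a value $\underline m$. By symmetry, assume that both its values are below $\overline m$.

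Call a set of agents \emph{low} if each member has a neighbor in the set and has $\psi_i,\hat\psi_i<\overline m$. After the chosen move, the two ends of the edge form a low set. A low set stays low. A neighbor of a low set has $\psi_i<\overline m$ from the next move with $\vartheta\neq0$ onward, and it joins the set at its following broadcast. Eventually $\mathcal V$ is low, which contradicts the constancy of the maximum.
\end{proof}

\begin{theorem}[Stalling]\label{thm_sub}
Let Assumption \ref{ass_reg} hold and $\rho<\rho^*$.
\begin{enumerate}
\item There are $c>0$ and an event of positive probability on which the following holds for every $t\geq1$. If all agents start from $\theta+v$ with $\norm v\leq c\min\{1,t^{-\gamma}\}$, then no agent triggers during $[1,t]$.
\item If the graph is not bipartite, then for every $\theta$ and all initial estimates,
\begin{equation*}
\Pro\Big(\liminf_{t\to\infty}\max\{1,t^\gamma\}\norm{x_i(t)-\theta}>0\text{ for all }i\Big)>0 .
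\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\omega(t)=\beta(t)\delta(t)/\alpha(t)\asymp t^{-\gamma}$. Note that $\delta(t)=o(\omega(t))$ and $\gamma<\tau_2/2$.

1) Until the first trigger after time $0$, the hold errors follow
\begin{equation*}
e_i(t+1)=\big((1-\beta(t)d_i)I-\alpha(t)G_i\big)e_i(t)+\alpha(t)(w_i(t)-G_iv),\qquad e_i(0)=0 .
\end{equation*}
By Lemma \ref{lem_chung}, the response of this linear recursion to $v$ at time $t'$ is at most $C\norm v\alpha(t')/\beta(t')$. For small $c$, this is at most $\delta(t')/2$ for all $t'\leq t$.

The response to the noise from a time $T_0$ onward is $O(t'^{-\rho^*})$ in every $L^q$, uniformly in $T_0$. For large $T_0$, a union bound shows that it always stays below $\delta(t')/4$, for all agents, with probability at least $1/2$. The transition matrices decay faster than every power of $t'$. So the response to the noise before $T_0$ always stays below $\delta(t')/4$ if these finitely many noises are small enough. That is an independent event of positive probability. On the intersection, no trigger occurs.

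2) Define $\xi_i(t+1)=(1-\beta(t)d_i)\xi_i(t)+\alpha(t)w_i(t)$ with $\xi_i(0)=0$. Choose $\nu\in(\rho,\rho^*)$ and $c_0\in(\tau_2/2,\tau_1/2)$. For almost every noise path, $\Xi$, $\xi_i$ and $\alpha W$ are $O(t^{-\nu})$, $u-\theta=O(t^{-c_0})$, and $\sum_{s\leq t}\norm{W(s)}=O(t)$. Fix such a path. The constants below may depend on it, but not on the large time $T_0$.

Let $v$ be an eigenvector of $G$, with eigenvalue $\lambda$ and $\lambda\norm v=N(N+2)$. Run (\ref{eq_est}) with $w_i(t)$ replaced by $w_i(t)+\omega(t)G_iv$ for $t<T_0$, and leave $u$, $\Xi$ and $\xi_i$ unchanged. This adds an input $O(\beta(t)\delta(t))$ to (\ref{eq_X}). By Lemma \ref{lem_boot},
\begin{equation}\label{eq_sub}
X(t)=O(\omega(t)),\qquad Z(t)=O(\delta(t)),\qquad X(t+1)-X(t)=o(\delta(t)).
\end{equation}
The input added to (\ref{eq_z}) is $\beta(t)\delta(t)Gv/N$, while the hold errors contribute at most $N\beta(t)\delta(t)$. So the component $z_v$ of $z$ along $v$ satisfies
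\begin{equation*}
z_v(t+1)\geq(1-\alpha(t)\lambda/N)z_v(t)+\beta(t)\delta(t)
\end{equation*}
for all $t<T_0$ beyond a fixed time. The initial transient is $o(\omega(T_0))$ because $\lambda_G>\gamma$. The last $\lfloor c/\alpha(T_0)\rfloor$ inputs contribute a positive multiple of $\omega(T_0)$. Writing $D(t)=\norm{x_{avg}(t)-\theta}$, we get $D(T_0)>c_*\omega(T_0)$ for every small $c_*>0$ and all large $T_0$.

We claim that, for small $c_*$ and large $T_0$, if $T_0\leq t_1\leq t_2$ and $D\leq c_*\omega$ on $[t_1,t_2]$, then
\begin{equation}\label{eq_stuck}
\norm{x_{avg}(t_2)-x_{avg}(t_1)}\leq C\delta(t_1).
\end{equation}
By summing over dyadic intervals, it suffices to treat $t_2\leq2t_1$. Put $\phi_i(t_1)=0$ and
\begin{equation*}
\phi_i(t+1)=(1-\beta(t)d_i)\phi_i(t)+\alpha(t)\big(w_i(t)-G_i(x_i(t)-\theta)\big).
\end{equation*}
The noise part of $\phi_i(t)$ has norm at most $\norm{\xi_i(t)}+\norm{\xi_i(t_1)}$. Hence the maximum $\bar\phi$ of all $\norm{\phi_i}$ on $[t_1,t_2]$ is at most $(Cc_*+o(1))\delta(t_1)$.

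Between triggers, the pairs $(x_i-\phi_i,\hat x_i)$ evolve as in the first half of a move, with $1-\vartheta_i=\prod(1-\beta(t)d_i)$. We have $\vartheta_i\leq2N\vartheta_j$, since $1-\beta(t)d_i\geq(1-\beta(t)d_j)^{2N}$ for large $t$. Compare these pairs with the exact moves that have the same initial state and the same broadcasts, taking simultaneous broadcasts one after another. Averaging does not increase the largest discrepancy, and each broadcast adds at most $\bar\phi$ to it.

Each true broadcast changes $\hat x_i$ by more than $\delta(t_1)/2$. If $2J\bar\phi\leq\delta(t_1)/4$, the first $J$ exact moves are therefore large in the unit $\delta(t_1)/4$. By (\ref{eq_sub}), the initial vectors are bounded in this unit after a common translation. Take $J$ from Lemma \ref{lem_stall}, then $c_*$ small and $T_0$ large. There are then fewer than $J$ broadcasts in $(t_1,t_2]$. Each changes $\hat x_i$ by $O(\delta(t_1))$, which proves (\ref{eq_stuck}).

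For $t\geq T_0$, let $t'$ be the last instant in $[T_0,t]$ with $D(t')>c_*\omega(t')$. By (\ref{eq_sub}) and (\ref{eq_stuck}),
\begin{equation*}
D(t)\geq c_*\omega(t')-C\delta(t')\geq c_*\omega(t')/2\geq c\min\{1,t^{-\gamma}\}.
\end{equation*}
Since $Z(t)=O(\delta(t))$, the shifted noise path belongs to the event in 2).

This holds for almost every path and all sufficiently large $T_0$. So for some deterministic $T_0$, the shifted noise belongs to the event with positive probability. The noise $W(t)$ has a positive density on $S$, and only finitely many terms were shifted, by vectors in $S$. The shifted and original laws are therefore equivalent, and 2) follows.
\end{proof}

\subsection{Critical threshold and triggering interval}
Let $\mathcal R_i(t)$ be the supremum of $\Expect\norm{x_i(t)-\theta}^2$ over all parameters and initial estimates with $\max_j\norm{x_j(0)-\theta}\leq1$.

\begin{theorem}[Critical Threshold]\label{thm_main}
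Let Assumptions \ref{ass_graph}--\ref{ass_reg} hold, and let $\rho^*=\tau_1-\tau_2/2$. For every agent $i$:
\begin{enumerate}
\item If $\rho\leq\tau_1-\tau_2$, then $\liminf\mathcal R_i(t)>0$, and strong consistency fails for some initial estimates.
\item If $\tau_1-\tau_2<\rho<\rho^*$, then $\mathcal R_i(t)\asymp t^{-2(\rho+\tau_2-\tau_1)}$.
\item If $\rho^*<\rho<\tau_1$, then $\mathcal R_i(t)\asymp t^{-\tau_1}$. Moreover, for every $\theta$ and all initial estimates,
\begin{equation*}
\Expect\norm{x_i(t)-\theta}^2\big/\Expect\norm{u(t)-\theta}^2\to1 .
\end{equation*}
\end{enumerate}
If the graph is not bipartite, 1) and 2) also hold for each fixed $\theta$ and each choice of initial estimates.
\end{theorem}
\begin{proof}
The upper bound in 2) is (\ref{eq_mom}). For the lower bounds, take $\norm v=c\min\{1,t^{-\gamma}\}$ with $c\leq1$ in part 1) of Theorem \ref{thm_sub}. On the event given there, $\norm{x_i(t)-\theta}\geq\norm v-\delta(t)\geq\norm v/2$ for large $t$. If $\gamma\leq0$, then $v$ does not depend on $t$, and $x_i(t)\to\theta+v$ on that event. The last statement follows from part 2) of Theorem \ref{thm_sub} and Fatou's lemma.

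For 3), we have $\Expect\norm{u(t)-\theta}^2\asymp t^{-\tau_1}$. The upper bound is Lemma \ref{lem_noise}, and the last $\lfloor c/\alpha(t)\rfloor$ noise terms give the lower bound. By Theorem \ref{thm_super}, $\norm{x_i(t)-u(t)}_2=o(t^{-\tau_1/2})$ uniformly over bounded initial errors.
\end{proof}

\begin{remark}
As $\rho$ increases to $\rho^*$, the exponent in 2) tends to $\tau_2$. Just above $\rho^*$ it equals $\tau_1$. The jump is thus an effect of having two time scales. The lower bounds concern the estimator (\ref{eq_est}), not all possible protocols.
\end{remark}

In \cite{hlwj}, the triggering intervals are shown to tend to infinity when $\rho<\tau_1-1/p$. The last theorem gives a growth rate and does not need Assumption \ref{ass_reg}.

\begin{theorem}[Triggering Interval]\label{thm_trig}
Suppose that all $\rho_i$ equal $\rho<\tau_1-1/p$ and that $\lambda_G>1/2$. Let $0<\tau<\min\{\tau_2,2(\tau_1-\rho)\}$. Almost surely, after each sufficiently late triggering instant $t$, the agent is silent during $(t,t+t^\tau]$. Hence each agent makes $O(t^{1-\tau})$ transmissions up to time $t$.
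\end{theorem}
\begin{proof}
Choose $\nu$ and $c_0$ as in the proof of Theorem \ref{thm_general}. Then $c_2$ is arbitrarily close to $\min\{\rho,\rho^*\}$, and all increments in (\ref{eq_X}) other than $\alpha W$ are $O(t^{-\tau_2-c_2})$. Since $2(\tau_1-\rho)=\tau_2+2(\rho^*-\rho)$, we can arrange $\tau<\tau_2+c_2-\rho$. These increments then sum to $o(\delta(t))$ over $t^\tau$ steps.

Apply Lemma \ref{lem_noise} with $r(t)=(t+1)^{-\tau}$ and $B=B'=I$. It gives $\xi(t)=o(\delta(t))$. For $t<t'\leq t+t^\tau$,
\begin{equation*}
\sum_{s=t}^{t'-1}\alpha(s)W(s)=\xi(t')-\xi(t)+\sum_{s=t}^{t'-1}r(s)\xi(s)=o(\delta(t)).
\end{equation*}
So $x_i$ moves by $o(\delta(t))$ on this interval and does not trigger.
\end{proof}

\begin{remark}
Let $\tau_1=1$, $\lambda_G>1/2$ and $p>2$. Then $\sqrt t(u(t)-\theta)$ is asymptotically normal \cite{km}. Take $\rho$ slightly above $1/2$. Every agent has the same limit law if $\tau_2>3/2-\rho$, by Theorem \ref{thm_general}. Under Assumption \ref{ass_reg}, $\tau_2>2-2\rho$ suffices, by Theorem \ref{thm_super}. In both cases there are $O(t^{2\rho-1+\varepsilon})$ transmissions for every $\varepsilon>0$. This exponent can be made arbitrarily small, compared with $1/2+\varepsilon$ in \cite{credo}.
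\end{remark}

\section{Numerical Example}
We evaluate the results in the setting simulated in \cite{hlwj}. Four agents on a cycle take scalar measurements of $\theta\in\mathbb R^2$ in independent Gaussian noise, with $\tau_1=0.7$ and $\tau_2=0.5$. All our assumptions hold, and $\rho^*=0.45$. The following values come from Theorem \ref{thm_main}, not from a simulation.
\begin{center}
\begin{tabular}{c|c}
Threshold exponent & Worst-case mean square error\\\hline
$0<\rho\leq0.2$ & does not tend to zero\\
$0.2<\rho<0.45$ & order $t^{-(2\rho-0.4)}$\\
$0.45<\rho<0.7$ & order $t^{-0.7}$
\end{tabular}
\end{center}
Changing $\rho$ from $0.44$ to $0.46$ improves the order from $t^{-0.48}$ to $t^{-0.7}$. At $\rho=0.46$ there are $O(t^{0.52+\varepsilon})$ transmissions.

At the value $\rho=0.6$ used in \cite{hlwj}, condition (\ref{eq_old}) allows $\tau_0<0.2$. This is below the exponent $0.35$ of the centralized error itself. Theorem \ref{thm_general} allows $\tau_0<0.4$, and Theorem \ref{thm_super} allows $\tau_0<0.45$.

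\section{Conclusion}
We weakened the conditions for strong consistency of the estimator of \cite{hlwj} and, under Assumption \ref{ass_reg}, located the threshold at which it attains centralized accuracy. The deciding comparison is between the threshold and the noise level $\alpha(t)/\sqrt{\beta(t)}$. Below this level the hold errors average out, and above it the network can stall. We have not determined the exact rate at $\rho=\rho^*$. For $\rho\geq\tau_1$, for unequal thresholds and for noises outside Assumption \ref{ass_reg}, we have only the upper bounds of Section III-B. Part 2) of Theorem \ref{thm_sub} remains open for bipartite graphs.

\end{document}
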